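# Estimation of Markov Chains with Rare Transitions via Difference-of-Convex Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a rank-$r$ Markov chain on $p$ states from one trajectory of length $n$, when transition probabilities may be zero or arbitrarily small. Li, Wang and Zhang proposed a DC (difference of convex functions) algorithm for the rank-constrained likelihood. They expected their estimator to need weaker assumptions than nuclear norm penalization and to be more accurate. We prove both statements for the iterates of a reweighted form of their algorithm. For a rapidly mixing chain whose $r$-th normalized singular value is at least of order $r^{-1/2}$, one DC step attains the minimax Kullback-Leibler rate $pr/n$ up to logarithms. No entrywise bound, incoherence condition or tuning is needed. Under an entrywise upper bound, the algorithm reaches its statistical error geometrically fast from any starting point, and all critical points obey the same bound. In contrast, on a well-conditioned chain of rank two, the nuclear norm estimator loses a factor of order $p$ for every value of its tuning parameter.

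## 1. Introduction

Large stochastic systems often make some transitions frequently and others almost never. A taxi seldom travels between two remote suburbs, and a molecule seldom crosses a high energy barrier. Such a system may still have a transition matrix of low rank. A good estimator should use the low rank while describing each transition on its own scale. The Kullback-Leibler (KL) divergence measures exactly this, since it weights an error in $P_{ij}$ by roughly $1/P_{ij}$.

Li, Wang and Zhang (2018) introduced the rank-constrained maximum likelihood estimator for this problem, together with a DC algorithm to compute it. Their work leaves three questions open.

1. Their statistical bound concerns a global optimum, while their algorithm is only known to reach a critical point. How accurate is the matrix that is actually computed?
2. Their bound assumes $\alpha/p\le P_{ij}\le\beta/p$. Can rare transitions be allowed?
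3. In their experiments the DC iterations improve on the nuclear norm estimator. Can the improvement change the rate?

In this article we answer these questions. Let $\sigma$ be the $r$-th singular value of the normalized transition matrix, and let $t_{\rm mix}$ be the mixing time. We show that one DC step, started at the empirical transition matrix, has KL error of order at most
$$\frac{p\log^3 n}{n}\Big(r+t_{\rm mix}+(r/\sigma)^{2/3}\Big).$$
The step is a single convex program. The bound involves neither the smallest nor the largest entry of $\mathbf P$ or of its stationary distribution. If the entries are bounded from above, the starting point does not matter either. We then exhibit a chain of rank two on which, for $n\ge p^3$, the nuclear norm estimator has error at least of order $p^2/n$. This is the rate obtained by ignoring the rank altogether.

The reason for the separation is as follows. Rare transitions make the gradient of the likelihood very noisy, so a penalty that suppresses the noise must be large. A large nuclear norm penalty biases the frequent transitions. The bias of the linearized DC penalty is only quadratic in the error of the previous iterate. The penalty parameter can therefore stay of constant order as $n$ grows.

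Our results have two limitations. When $\sigma\ll r^{-1/2}$, the bound exceeds the minimax rate, and without any condition on $\sigma$ we obtain only $(pr/n)^{2/3}$. Also, the iterates are shown to have approximately, but not exactly, rank $r$.

## 2. Related literature

Zhang and Wang (2020) estimated low-rank chains by a truncated singular value decomposition and bounded the total variation error. Spectral and nuclear norm methods for low-rank count matrices were analyzed in $\ell_1$ or Frobenius loss by McRae and Davenport (2019), Jain and Orlitsky (2020), and Chhor, Klopp and Tsybakov (2024). Bounds of order $\sqrt{pr/n}$ in these losses do not imply a KL bound of order $pr/n$ when entries are small. Our regularized row and column weights are of the kind used by Jain and Orlitsky.

The closest works are Li et al. (2018) and its sequel by Zhu, Li, Wang and Zhang (2022). The sequel treats dependent data and allows $P_{ij}\in\{0\}\cup[\alpha/p,\beta/p]$. It proves the same KL bound for the nuclear norm estimator and for the global rank-constrained optimum, with leading term proportional to $\beta^2\alpha^{-3}pr\log(p)/n$. Falahatgar, Ohannessian and Orlitsky (2016) obtained near-optimal KL rates without entrywise bounds under a nonnegative rank assumption. Their guarantee also concerns the global optimum of a non-convex problem.

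On the optimization side, the Ky Fan penalty goes back at least to Gao and Sun (2010). Reducing bias by linearizing a concave penalty at an initial estimate is a known idea. See Zou and Li (2008), T. Zhang (2010), and Fan, Xue and Zou (2014) for sparse vectors, and Miao, Pan and Sun (2016) and Gui, Han and Gu (2016) for matrices. Loh and Wainwright (2015) proved statistical guarantees for all stationary points of many non-convex estimators. These analyses combine restricted strong convexity with a bound on the gradient at the truth, and that bound degenerates when transitions are rare. We replace it with a uniform inequality in Hellinger distance, using the classical midpoint device for likelihood ratios (van de Geer, 2000).

## 3. Low-rank Markov chains with rare transitions

Let $X_0,\dots,X_n$ be a stationary ergodic chain on $p\ge3$ states, with transition matrix $\mathbf P$ and stationary distribution $\mu$. We assume $n\ge p\ge r$. Let $t_{\rm mix}$ be the first time $t$ at which every row of $\mathbf P^t$ is within total variation distance $1/8$ of $\mu$. The loss is
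$$D_{KL}(\mathbf P,\mathbf Q)=\sum_{i,j}\mu_iP_{ij}\log(P_{ij}/Q_{ij}).$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Ky Fan norm $\|\cdot\|_{(r)}$ is the sum of the $r$ largest singular values. The symbols $C,C_i,c_i$ denote positive universal constants, and $C$ may change between occurrences. Throughout,
$$\ell=\log n,\qquad \tau=\sqrt{p\ell/n}.$$

The strength of the low-rank signal is measured by
$$\sigma=\sigma_r(\mathbf K),\qquad K_{ij}=\frac{\mu_iP_{ij}}{\sqrt{v_iv_j}},\qquad v_i=\mu_i+\frac1p .$$
If $\mu$ is uniform, then $\sigma=\sigma_r(\mathbf P)/2$.

A large $\sigma$ is compatible with arbitrarily rare transitions. For example, split the states into $r$ equal blocks. Let the block evolve by a doubly stochastic matrix with diagonal entries at least $3/4$, and draw the next state uniformly within its block. Then $\sigma\ge1/4$, whatever the sizes of the off-diagonal entries.

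## 4. Minimax rate-optimal estimation by one DC step

Let $n_{ij}$ be the number of transitions from $i$ to $j$, and put
$$n_i=\sum_jn_{ij},\qquad\hat\mu_i=\frac{n_i}{n},\qquad w_i=\hat\mu_i+\frac1p .$$
For a stochastic matrix $\mathbf Q$, define
$$L(\mathbf Q)=-\frac1n\sum_{i,j}n_{ij}\log Q_{ij},\qquad \bar Q_{ij}=\frac{\hat\mu_iQ_{ij}}{\sqrt{w_iw_j}},\qquad T(\mathbf Q)=\|\bar{\mathbf Q}\|_*-\|\bar{\mathbf Q}\|_{(r)} .$$
The penalized objective is $\Theta_c=L+cT$. Algorithm 1 is the DC algorithm of Li et al. (2018) with proximal parameter zero, applied in the rescaled variable $\bar{\mathbf Q}$.

---

**Algorithm 1** The DC algorithm for $\Theta_c$

Given $c>0$, a compact convex set $\mathcal Q$ of stochastic matrices, and an initial matrix $\mathbf Q^0$, repeat for $k=0,1,\dots$:

**1.** Set $\mathbf W_k=\mathbf U_k\mathbf V_k^\top$, where $\mathbf U_k,\mathbf V_k$ contain $r$ leading left and right singular vectors of $\bar{\mathbf Q}^k$.

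**2.** Compute
$$\mathbf Q^{k+1}\in\arg\min_{\mathbf Q\in\mathcal Q}\Big\{L(\mathbf Q)+c\big(\|\bar{\mathbf Q}\|_*-\langle\mathbf W_k,\bar{\mathbf Q}\rangle\big)\Big\}.\tag{1}$$

**3.** Report $\widehat{\mathbf P}^{k+1}=(1-\frac1n)\mathbf Q^{k+1}+\frac1{np}\mathbf 1\mathbf 1^\top$.

---

**Theorem 1** (Statistical Guarantee). *Suppose that $\operatorname{rank}(\mathbf P)\le r$ and $n\ge\max\{pr,\,Cpt_{\rm mix}\ell\}$. Run Algorithm 1 over all stochastic matrices, with $Q^0_{ij}=n_{ij}/n_i$ (unvisited rows are arbitrary) and*
$$c=\Big(\frac{\sigma_r(\bar{\mathbf Q}^0)+\tau}{2r}\Big)^{1/3}.$$
*With probability at least $1-C/n$, the following hold for all $k\ge1$.*

*(i) If $n\ge Cpt_{\rm mix}\ell/\sigma^2$, then*
$$D_{KL}(\mathbf P,\widehat{\mathbf P}^k)\le \frac{Cp\ell^3}{n}\Big(r+t_{\rm mix}+(r/\sigma)^{2/3}\Big).\tag{2}$$

*(ii) For any value of $\sigma$,*
$$D_{KL}(\mathbf P,\widehat{\mathbf P}^k)\le C\ell^3\Big\{\Big(\frac{pr}{n}\Big)^{2/3}+\frac{pt_{\rm mix}}n\Big\}.$$

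The proof is given in Section B.

**Remark 1.** If $\sigma\gtrsim r^{-1/2}$ and $t_{\rm mix}\lesssim r$, then (2) is of order $pr\ell^3/n$. The estimator uses no knowledge of $\sigma$, $\mu$ or $t_{\rm mix}$.

**Remark 2.** The proof uses only the objective value in (1). An optimization error of $1/n$ in the first step therefore leaves the bounds for $\widehat{\mathbf P}^1$ unchanged. Since (1) is convex, the estimator is computable in polynomial time.

The minimax rate over all rank-$r$ chains is at least of order $pr/n$ (Li et al., 2018, Theorem 2). The conditions in Remark 1 do not lower it.

**Theorem 2** (Lower Bound). *Let $r\ge2$, let $2r$ divide $p$, and let $n\ge pr$. Let $\mathcal P$ be the class of rank-$r$ chains with $\sigma\ge1/6$ and $t_{\rm mix}\le8$. Then*
$$\inf_{\widehat{\mathbf P}}\sup_{\mathbf P\in\mathcal P}\mathbb E\,D_{KL}(\mathbf P,\widehat{\mathbf P})\ge c_0\frac{pr}{n}.$$

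The proof is given in Section C.

## 5. Statistical analysis of the DC algorithm

Section 5.1 shows that every matrix with a small objective value is close to $\mathbf P$. Section 5.2 bounds the objective value after a DC step. Section 5.3 combines the two facts to treat arbitrary starting points.

### 5.1. A uniform inequality for the penalized likelihood

For nonnegative arrays $A,B$, let $H^2(A,B)=\sum(\sqrt A-\sqrt B)^2$, where the sum runs over all entries. Define
$$h^2(\mathbf Q)=\sum_i\hat\mu_iH^2(P_{i\cdot},Q_{i\cdot}).$$

**Theorem 3.** *Let $\mathbf P$ be any transition matrix. With probability at least $1-1/n$, for all $c\in[1/n,1]$ and all stochastic matrices $\mathbf Q$,*
$$\frac{h^2(\mathbf Q)}{36}+\frac c2T(\mathbf Q)\le\Theta_c(\mathbf Q)-L(\mathbf P)+C\tau^2\big(r\ell+c^{-2}\big).\tag{3}$$

The proof is given in Section D. It uses no assumption on the rank, entries, mixing time or initial distribution of the chain.

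**Remark 3.** The two parts of $\bar{\mathbf Q}$ are treated differently. The leading rank-$r$ part is discretized, so small entries cost only a logarithm. The remainder is controlled through its nuclear norm, after smoothing at a level $\delta$. Its noise is then $\tau/\sqrt\delta$, which the penalty absorbs when $\delta\asymp\tau^2/c^2$.

### 5.2. The bias of the linearized penalty

The subdifferential $\partial\|\mathbf B\|_{(r)}$ consists of the maximizers of $\langle\mathbf W,\mathbf B\rangle$ over
$$\mathcal W=\{\mathbf W:\|\mathbf W\|\le1,\ \|\mathbf W\|_*\le r\}.$$
Hence the objective in (1) majorizes $\Theta_c$ and equals it at $\mathbf Q^k$. It follows that $\Theta_c(\mathbf Q^k)$ is non-increasing for $k\ge1$. If $\mathbf P\in\mathcal Q$, it also follows that
$$\Theta_c(\mathbf Q^{k+1})\le L(\mathbf P)+c\big(\|\bar{\mathbf P}\|_*-\langle\mathbf W_k,\bar{\mathbf P}\rangle\big).\tag{4}$$
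The last term is controlled by a variant of the usual curvature argument for singular subspaces.

**Proposition 1.** *Let $\mathbf W\in\partial\|\mathbf B\|_{(r)}$. Put $\gamma=\|\mathbf A\|_{(r)}-\langle\mathbf W,\mathbf A\rangle$ and $d=\sigma_r(\mathbf A)-\sigma_{r+1}(\mathbf A)$, with $\sigma_{p+1}=0$. Then*
$$\gamma\le2r\|\mathbf A-\mathbf B\|,\qquad d\,\gamma\le2\|\mathbf A-\mathbf B\|_F^2 .$$
*If $\operatorname{rank}(\mathbf W)\le r$, then also $d\,\gamma\le4r\|\mathbf A-\mathbf B\|^2$.*

The proof is given in Section A.

**Remark 4** (Optimization Error). By (3) with $c=1$, every stochastic $\mathbf Q$ of rank at most $r$ has $L(\mathbf Q)\ge L(\mathbf P)-Cr\ell\tau^2$. Combining this with (8) in Section B gives, in the setting of Theorem 1(i),
$$L(\mathbf Q^k)\le\min_{\operatorname{rank}(\mathbf Q)\le r}L(\mathbf Q)+C\tau^2\big(r\ell+(r/\sigma)^{2/3}\big).$$
So one step matches the global rank-constrained likelihood to statistical precision. By (3), the same error term bounds $cT(\mathbf Q^k)$.

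**Remark 5** (Nearly Low-Rank Chains). For $\mathbf P$ of any rank and any $c\in[1/n,1]$, the proof of Theorem 1 gives
$$h^2(\mathbf Q^k)\le C\Big\{\tau^2(r\ell+c^{-2})+cT(\mathbf P)+\frac{c\,r\tau^2}{\sigma_r(\bar{\mathbf P})-\sigma_{r+1}(\bar{\mathbf P})}\Big\}.$$

### 5.3. Convergence from an arbitrary starting point

Call $\mathbf Q\in\mathcal Q$ a *critical point* if it solves (1) with $\mathbf W_k$ replaced by some $\mathbf W\in\partial\|\bar{\mathbf Q}\|_{(r)}$. The next result assumes an upper bound on the entries, which is implied by the condition $P_{ij}\le\beta/p$ of Li et al. It needs no lower bound.

**Theorem 4** (Global Convergence). *Suppose that $\operatorname{rank}(\mathbf P)\le r$, that $P_{ij}\le\beta v_j$ for all $i,j$, and that $n\ge Cpt_{\rm mix}\ell/\sigma^2$. Let $\mathcal Q$ be the set of stochastic matrices with $Q_{ij}\le2\beta w_j$, and let $1/n\le c\le\sigma/(10^4\beta)$. With probability at least $1-C/n$, for every $\mathbf Q^0$ and every $k\ge1$,*
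$$D_{KL}(\mathbf P,\widehat{\mathbf P}^k)\le C\ell\,2^{-k}+\frac{Cp\ell^3}{n}\big(r+t_{\rm mix}+c^{-2}\big).$$
*On the same event, every critical point, smoothed as in Step 3, satisfies this bound without the first term.*

The proof is given in Section E. In particular, when $\beta/\sigma$ and $t_{\rm mix}$ are bounded and $c$ is a small constant, every critical point attains the minimax rate up to logarithms.

## 6. Comparison with the nuclear norm estimator

Let $8$ divide $p$, let $n\ge3p^2$, and put $\varepsilon=p^2/n$. Choose $a\in\{\pm1,\pm\frac12\}^p$ and $z\in\{\pm1\}^p$ so that each of the eight values of $(a_i,z_i)$ occurs $p/8$ times. Define
$$P_{ij}=\frac{1+b_iz_j}{p},\qquad b=(1-\varepsilon)a.\tag{5}$$
This matrix is doubly stochastic, has rank two, and satisfies $\mathbf P^2=\mathbf 1\mathbf 1^\top/p$. Its nonzero singular values are $1$ and $(1-\varepsilon)\sqrt{5/8}\ge1/2$. Thus $t_{\rm mix}\le2$, $\sigma\ge1/4$, and we may take $\beta=1$. For large $p$, Theorem 1 gives the DC algorithm an error of at most $Cp\ell^3/n$.

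**Theorem 5** (Failure of the Convex Relaxation). *Let $p$ be sufficiently large, and let $\mathbf P$ be given by (5). With probability at least $1-e^{-c_0p}$, the following holds for all $\lambda\ge0$ simultaneously. If $\mathbf Q$ minimizes $L(\mathbf Q)+\lambda\|\mathbf Q\|_*$ or $L(\mathbf Q)+\lambda\|\bar{\mathbf Q}\|_*$ over stochastic matrices, then*
$$D_{KL}(\mathbf P,\mathbf Q)\ge c_0\min\Big\{\frac1p,\frac{p^2}{n}\Big\}.$$
*The same bound holds after the smoothing in Step 3.*

The proof is given in Section F.

**Remark 6.** At $n=p^3$, the nuclear norm estimator has error at least of order $p^{-1}$, while the DC algorithm has error at most of order $p^{-2}\log^3p$. Since Theorem 5 holds for all $\lambda$ at once, cross-validation cannot close the gap. It also covers the weighted penalty, so the gain is not due to the weights. By Theorem 4, DC iterations started at the nuclear norm estimator close the gap in $O(\log n)$ steps.

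## 7. Conclusion

We have shown that the DC algorithm estimates well-conditioned low-rank Markov chains at the minimax KL rate, up to logarithms, however rare their transitions are. One convex step suffices from the empirical transition matrix. Under an entrywise upper bound, any starting point works. The non-convex correction can improve on nuclear norm penalization by a factor of order $p$, up to logarithms. We have not determined the best dependence on $\sigma$, nor whether the iterates can be made exactly of rank $r$ at the same rate.

## References

Billingsley, P. Statistical methods in Markov chains. *Ann. Math. Statist.*, 1961.

Birgé, L. and Massart, P. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.

Chhor, J., Klopp, O., and Tsybakov, A. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.

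Chung, K.-M., Lam, H., Liu, Z., and Mitzenmacher, M. Chernoff-Hoeffding bounds for Markov chains: generalized and simplified. *STACS*, 2012.

Falahatgar, M., Ohannessian, M., and Orlitsky, A. Near-optimal smoothing of structured conditional probability matrices. *NIPS*, 2016.

Fan, J., Xue, L., and Zou, H. Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.*, 2014.

Gao, Y. and Sun, D. A majorized penalty approach for calibrating rank constrained correlation matrix problems. Technical report, 2010.

Gui, H., Han, J., and Gu, Q. Towards faster rates and oracle property for low-rank matrix estimation. *ICML*, 2016.

Jain, A. and Orlitsky, A. Linear-sample learning of low-rank distributions. arXiv:2010.00064, 2020.

Klein, T. and Rio, E. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 2005.

Li, X., Wang, M., and Zhang, A. Estimation of Markov chain via rank-constrained likelihood. arXiv:1804.00795, 2018.

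Loh, P.-L. and Wainwright, M. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR*, 2015.

McRae, A. and Davenport, M. Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325, 2019.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

Miao, W., Pan, S., and Sun, D. A rank-corrected procedure for matrix completion with fixed basis coefficients. *Math. Program.*, 2016.

Tropp, J. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Zhang, A. and Wang, M. Spectral state compression of Markov processes. *IEEE Trans. Inform. Theory*, 2020.

Zhang, T. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR*, 2010.

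Zhu, Z., Li, X., Wang, M., and Zhang, A. Learning Markov models via low-rank optimization. *Oper. Res.*, 2022.

Zou, H. and Li, R. One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.*, 2008.

## A. Proof of Proposition 1

*Proof.* Let $\mathbf W_*=\mathbf U\mathbf V^\top$ be formed from $r$ leading singular pairs of $\mathbf A$. These are also leading pairs of $\mathbf A-d\mathbf W_*$, so $\langle\mathbf W_*-\mathbf W,\mathbf A-d\mathbf W_*\rangle\ge0$. Since $\|\mathbf W\|_F^2\le r$,
$$\gamma=\langle\mathbf W_*-\mathbf W,\mathbf A\rangle\ge d\,(r-\langle\mathbf W,\mathbf W_*\rangle)\ge\frac d2\|\mathbf W_*-\mathbf W\|_F^2 .\tag{6}$$
Since $\mathbf W$ maximizes $\langle\cdot,\mathbf B\rangle$ over $\mathcal W$, we also have
$$\gamma\le\langle\mathbf W_*-\mathbf W,\mathbf A-\mathbf B\rangle .$$
The first claim follows from $\|\mathbf W_*-\mathbf W\|_*\le2r$. The second follows from the Cauchy-Schwarz inequality and (6). If $\operatorname{rank}(\mathbf W)\le r$, then $\|\mathbf W_*-\mathbf W\|_*\le\sqrt{2r}\|\mathbf W_*-\mathbf W\|_F$, and (6) gives the third. □

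## B. Proof of Theorem 1

We use two published inequalities. The first is Theorem 3.1 of Chung et al. (2012). For a stationary chain and $x>0$, it gives
$$\mathbb P(|\hat\mu_i-\mu_i|\ge x\mu_i)\le C\exp\big(-\min(x,x^2)\,n\mu_i/(72t_{\rm mix})\big).\tag{7}$$

The second is Corollary 1.3 of Tropp (2011). Let $\boldsymbol\Delta_t$ be $p\times p$ martingale differences with $\|\boldsymbol\Delta_t\|\le R$. Consider the event that $\|\sum_t\boldsymbol\Delta_t\|\ge x$ while both $\sum_t\mathbb E_{t-1}\boldsymbol\Delta_t\boldsymbol\Delta_t^\top$ and $\sum_t\mathbb E_{t-1}\boldsymbol\Delta_t^\top\boldsymbol\Delta_t$ have norm at most $V$. Its probability is at most $2p\exp(-x^2/(2V+2Rx/3))$.

**Lemma 1.** *Let $\theta=600\,pt_{\rm mix}\ell/n\le1$. With probability at least $1-C/n$, the following hold.*

*(a) $v_i/2\le w_i\le2v_i$ for all $i$, and $\hat\mu_i\ge\mu_i/2$ whenever $\mu_i\ge\theta/p$.*

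*(b) $\sigma_r(\bar{\mathbf P})\ge(\sigma-\sqrt\theta)/4$.*

*(c) For every stochastic $\mathbf Q$, its smoothed version $\widehat{\mathbf P}$ satisfies $D_{KL}(\mathbf P,\widehat{\mathbf P})\le C\ell\,(h^2(\mathbf Q)+\theta)$.*

*(d) The empirical transition matrix $\mathbf Q^0$ satisfies $\|\bar{\mathbf Q}^0-\bar{\mathbf P}\|\le C\tau$.*

*Proof.* Call state $i$ light if $\mu_i<\theta/p$.

(a) Apply (7) with $x=1+1/(p\mu_i)$ to all states, and with $x=1/2$ to the states that are not light. Each failure probability is at most $Cn^{-2}$. This gives $w_i\le2v_i$ for all $i$. It also gives $\hat\mu_i\ge\mu_i/2$, and hence $w_i\ge v_i/2$, for states that are not light. For a light state, $w_i\ge1/p\ge v_i/2$.

(b) By Jensen's inequality and stationarity, the matrix with entries $\sqrt{\mu_i}P_{ij}/\sqrt{v_j}$ has norm at most one. A light state has $\mu_i/v_i\le\theta$. Deleting the light rows of $\mathbf K$ therefore lowers $\sigma_r$ by at most $\sqrt\theta$. On the remaining rows, $\bar{\mathbf P}$ is obtained from $\mathbf K$ by diagonal scaling. By (a), the row factors are at least $1/(2\sqrt2)$ and the column factors are at least $1/\sqrt2$.

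(c) For probability vectors $q,q'$, Lemma 5 of Birgé and Massart (1998) gives
$$D_{KL}(q,q')\le\big(2+\log\max_j(q_j/q'_j)\big)H^2(q,q').$$
Here $\widehat P_{ij}\ge n^{-2}$ and $H^2(P_{i\cdot},\widehat P_{i\cdot})\le2H^2(P_{i\cdot},Q_{i\cdot})+4/n$. By (a), the states that are not light contribute at most $C\ell(h^2(\mathbf Q)+1/n)$. The light states contribute at most $2\ell\theta$.

(d) Let $S_j=\sum_in_iP_{ij}$, and let $n_j'\le n_j+1$ be the number of arrivals at $j$. A Bernoulli variable $\xi$ with mean $q$ has $\mathbb Ee^{q/2-\xi}\le1$. Iterating over time gives $\mathbb E\exp(S_j/2-n'_j)\le1$. So with probability at least $1-1/n$, we have $S_j\le2(n_j+1+2\ell)$ for all $j$. By (a), this gives $S_j\le Cnv_j$.

Let $\mathbf D=\operatorname{diag}(v)$ and
$$\boldsymbol\Delta_t=\mathbf D^{-1/2}e_{X_{t-1}}\big(e_{X_t}^\top-P_{X_{t-1}\cdot}\big)\mathbf D^{-1/2}.$$
Then $\|\boldsymbol\Delta_t\|\le2p$. The two predictable variations are dominated by $p\operatorname{diag}(n_i/v_i)$ and $p\operatorname{diag}(S_j/v_j)$. On the events above, both have norm at most $Cnp$. Since $n\ge p\ell$, Tropp's inequality gives $\|\frac1n\sum_t\boldsymbol\Delta_t\|\le C\tau$ outside a further event of probability $1/n$. Replacing $v$ by $w$ turns this average into $\bar{\mathbf Q}^0-\bar{\mathbf P}$, and by (a) at most doubles its norm. □

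*Proof of Theorem 1.* Work on the events of Lemma 1 and Theorem 3. The matrix $(n_{ij}/n)$ has row sums at most $w_i$ and column sums at most $w_j$. By the Cauchy-Schwarz inequality, $\|\bar{\mathbf Q}^0\|\le1$. Hence $1/n\le c\le1$.

Put $s=\sigma_r(\bar{\mathbf P})+\tau$. By Lemma 1(d) and Weyl's inequality, $c\asymp(s/r)^{1/3}$. Apply Proposition 1 with $\mathbf A=\bar{\mathbf P}$, which has rank at most $r$, and with $\mathbf B=\bar{\mathbf Q}^0$:
$$\|\bar{\mathbf P}\|_*-\langle\mathbf W_0,\bar{\mathbf P}\rangle\le Cr\min\Big\{\tau,\frac{\tau^2}{\sigma_r(\bar{\mathbf P})}\Big\}\le\frac{Cr\tau^2}{s}.$$
By (4) and the monotonicity of $\Theta_c(\mathbf Q^k)$,
$$\Theta_c(\mathbf Q^k)-L(\mathbf P)\le C\tau^2(r/s)^{2/3}\qquad(k\ge1).\tag{8}$$
Theorem 3 now gives
$$h^2(\mathbf Q^k)\le C\tau^2\big(r\ell+(r/s)^{2/3}\big).$$

In case (i) we have $\theta\le\sigma^2/4$, so $s\ge\sigma/8$ by Lemma 1(b). In case (ii) we use $s\ge\tau$, which gives $\tau^2(r/s)^{2/3}\le(r\tau^2)^{2/3}$, together with $pr/n\le1$. In both cases Lemma 1(c) completes the proof. □

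## C. Proof of Theorem 2

*Proof.* Split the states into $r$ equal groups, and split each group into pairs. Let $g(i)$ be the group of $i$. For each group $g$ and each pair $\{j,j'\}$ outside $g$, choose a sign $\xi_{gj}=-\xi_{gj'}\in\{\pm1\}$. Put $\xi_{gj}=0$ for $j\in g$. There are at least $pr/4$ free signs. For $\epsilon^2=c_1pr/n\le1/4$, define
$$P_{ij}=\frac r{2p}\mathbf 1\{g(i)=g(j)\}+\frac{1+\epsilon\,\xi_{g(i)j}}{2p}.$$

This chain has rank at most $r$. Every group has stationary mass $1/r$, and $p\mu_j\in[3/4,5/4]$. Since $P_{ij}\ge1/(4p)$ and $(3/4)^8<1/8$, we have $t_{\rm mix}\le8$. If $f$ is constant on groups, then $\mathbf Pf=(f+\bar f\mathbf 1)/2$, where $\bar f$ is the average of $f$. Hence $\sigma_r(\mathbf P)\ge1/2$. As $\mu_i\ge3/(4p)$ and $v_i\le9/(4p)$, this gives $\sigma\ge1/6$.

Changing one sign changes the law of the trajectory by at most $Cn\epsilon^2/(pr)=Cc_1$ in KL divergence, including the initial state. For small $c_1$, the two laws are within total variation distance $1/2$.

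The loss is at least $\frac3{4p}H^2(\mathbf P,\widehat{\mathbf P})$. Each sign determines $2p/r$ entries of $\mathbf P$, and different signs determine disjoint sets of entries. For any $\widehat{\mathbf P}$, the contributions of these entries under the two values of the sign add up to at least $c_2\epsilon^2/(pr)$. Assouad's lemma gives a risk of at least a constant times $\epsilon^2$. □

## D. Proof of Theorem 3

We use three inequalities for independent variables, which need not be identically distributed.

* **Contraction** (Meir and Zhang, 2003, Lemma 5). If $\phi_k$ is $\kappa_k$-Lipschitz and the $\epsilon_k$ are Rademacher variables, then $\mathbb E\sup_x\sum_k\epsilon_k\phi_k(x_k)\le\mathbb E\sup_x\sum_k\epsilon_k\kappa_kx_k$. The suprema run over any fixed set of vectors.
* **Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Consider a sum of independent centered $p\times p$ matrices of norm at most $R$. If both of its variance matrices have norm at most $V$, its expected norm is at most $\sqrt{2V\log(2p)}+R\log(2p)/3$.
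* **Talagrand's inequality** (a consequence of Klein and Rio, 2005, Theorem 1.1). Let $S$ be a supremum of sums of independent centered terms bounded by $R$, where each sum has variance at most $V$. Then $S\le2\mathbb ES+\sqrt{2Vu}+4Ru$ with probability at least $1-e^{-u}$.

*Proof.* **Step 1: reduction to independent samples.** Following Billingsley (1961), draw independent variables $Y_{ik}\sim P_{i\cdot}$, and let the chain move to $Y_{ik}$ after its $k$-th visit to $i$. Then $n_{ij}=\#\{k\le n_i:Y_{ik}=j\}$.

Fix a nonnegative integer vector $m$ with sum $n$, and fix $\delta\ge\tau^2$. In Steps 2 to 4, we define $\hat\mu=m/n$, and compute $w,L,T,h$ from the $n$ independent samples $\{Y_{ik}:k\le m_i\}$. Step 5 takes a union bound over $m$, which covers the realized vector $(n_i)$.

**Step 2: smoothing.** Put
$$\mathbf A=\operatorname{diag}(\hat\mu)\mathbf P,\quad\mathbf B=\operatorname{diag}(\hat\mu)\mathbf Q,\quad\mathbf A'=\mathbf A+\delta ww^\top,\quad\mathbf B'=\mathbf B+\delta ww^\top,$$
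and let $\mathbf M=(\mathbf A'+\mathbf B')/2$. Since $\sum_iw_i=2$, each of $\mathbf A',\mathbf B',\mathbf M$ has total mass $1+4\delta$. Define
$$\rho(\mathbf Q)=H^2(\mathbf A',\mathbf M)\le1,\qquad g_{ij}=\log(M_{ij}/A'_{ij}).$$
For $x,y\ge0$ we have $|\sqrt y-\sqrt x|\le(2+\sqrt2)\,|\sqrt{(x+y)/2}-\sqrt x|$. Thus $H^2(\mathbf A',\mathbf B')\le12\rho$. Also $H^2(\mathbf A,\mathbf A')$ and $H^2(\mathbf B,\mathbf B')$ are at most $4\delta$. By the triangle inequality,
$$h^2(\mathbf Q)=H^2(\mathbf A,\mathbf B)\le36\rho(\mathbf Q)+24\delta.\tag{9}$$

Let $y_{ij}=(M_{ij}/A'_{ij})^{1/2}\ge1/\sqrt2$. Then $g_{ij}\le2(y_{ij}-1)$ and $g_{ij}^2\le8(y_{ij}-1)^2$. Moreover,
$$2\sum A'_{ij}(y_{ij}-1)=-\rho,\qquad \sum A'_{ij}(y_{ij}-1)^2=\rho .$$
Using $\mathbf A=\mathbf A'-\delta ww^\top$ and $A'_{ij}\ge\delta/p^2\ge n^{-2}$, we obtain
$$\sum A_{ij}g_{ij}\le-\rho+3\delta,\qquad\sum A_{ij}g_{ij}^2\le8\rho,\qquad|g_{ij}|\le3\ell.\tag{10}$$

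Since $M_{ij}^2\ge A'_{ij}B'_{ij}$, whenever $A_{ij}>0$ we have
$$\log(Q_{ij}/P_{ij})\le2g_{ij}+\log(A'_{ij}/A_{ij}).$$
The last term does not depend on $\mathbf Q$, and
$$\mathbb E\prod_i\prod_{k\le m_i}\frac{A'_{iY_{ik}}}{A_{iY_{ik}}}\le\prod_{i:m_i>0}\Big(1+\frac{2\delta w_i}{\hat\mu_i}\Big)^{m_i}\le e^{4n\delta}.$$
Define the centered process
$$Z(\mathbf Q)=\frac1n\sum_i\sum_{k\le m_i}g_{iY_{ik}}-\sum_{i,j}A_{ij}g_{ij}.$$
By Markov's inequality and (10), with probability at least $1-e^{-u}$, for all $\mathbf Q$,
$$L(\mathbf P)-L(\mathbf Q)\le-2\rho(\mathbf Q)+2Z(\mathbf Q)+10\delta+u/n.\tag{11}$$

**Step 3: discretizing the leading part.** We have $\|\bar{\mathbf Q}\|_*\le\sum\bar Q_{ij}\le p$. Write a best rank-$r$ approximation of $\bar{\mathbf Q}$ as $\sum_{k\le r}x_k(x'_k)^\top$, with $\|x_k\|_2=1$ and $\|x'_k\|_2\le p$. Round all coordinates of these vectors toward zero to multiples of $n^{-5}$. The nuclear norm of the rounding error is at most $2rp^{3/2}n^{-5}\le1/n$.

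Hence there is a fixed set $\mathcal N$ of at most $e^{Cpr\ell}$ matrices with the following property. For every $\mathbf Q$, some $\mathbf R\in\mathcal N$ satisfies
$$\|\bar{\mathbf Q}-\mathbf R\|_*\le T(\mathbf Q)+1/n .$$

**Step 4: controlling the remainder.** Fix $\mathbf R\in\mathcal N$ and $s,t>0$. Let
$$\mathcal C=\{\mathbf Q\text{ stochastic}:\ \rho(\mathbf Q)\le s,\ \|\bar{\mathbf Q}-\mathbf R\|_*\le t\},$$
and assume that $\mathcal C$ is nonempty. We can write $g_{ij}=\phi_{ij}(\bar Q_{ij}-R_{ij})$, where
$$\phi_{ij}(x)=\log\frac{A'_{ij}+\delta w_iw_j+\sqrt{w_iw_j}\,(R_{ij}+x)_+}{2A'_{ij}} .$$
This function is Lipschitz with constant $\kappa_{ij}=\sqrt{w_iw_j}/A'_{ij}$. Symmetrization, contraction, and the duality of the nuclear and spectral norms give
$$\mathbb E\sup_{\mathcal C}Z\le2t\,\mathbb E\|\boldsymbol\Xi\|,\qquad\boldsymbol\Xi=\frac1n\sum_i\sum_{k\le m_i}\epsilon_{ik}\,\kappa_{iY_{ik}}\,e_ie_{Y_{ik}}^\top .$$

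Each summand of $\boldsymbol\Xi$ has norm at most $p/(n\delta)$. Both variance matrices are diagonal, and their entries are the row sums and column sums of $(A_{ij}\kappa_{ij}^2/n)$. The key estimate is
$$A_{ij}\kappa_{ij}^2=\frac{A_{ij}w_iw_j}{(A_{ij}+\delta w_iw_j)^2}\le\frac1\delta ,$$
which holds whatever the size of $A_{ij}$. So both variances are at most $p/(n\delta)$. Since $\delta\ge\tau^2$, the matrix Bernstein inequality gives $\mathbb E\|\boldsymbol\Xi\|\le C\tau/\sqrt\delta$.

By (10) and Talagrand's inequality, with probability at least $1-e^{-u}$,
$$\sup_{\mathcal C}Z\le\frac{C\tau t}{\sqrt\delta}+\sqrt{\frac{16su}n}+\frac{24\ell u}n\le\frac{C\tau t}{\sqrt\delta}+\frac s4+\frac{40\ell u}{n}.\tag{12}$$

**Step 5: union bound.** Let $s$ and $t$ range over the numbers $2^k/n\le4p$, with $k\ge0$. Let $\delta$ range over $4^k\tau^2$ for $0\le k\le C\ell$. There are at most $(n+1)^p$ vectors $m$. So there are at most $e^{Cpr\ell}$ choices of $(m,\delta,\mathbf R,s,t)$. Take $u=C_1pr\ell$ with $C_1$ large. Then (11) and (12) hold for all choices with probability at least $1-1/n$.

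On this event, take $m=(n_i)$. Every $\mathbf Q$ belongs to a class $\mathcal C$ with $s\le2\rho(\mathbf Q)+1/n$ and $t\le2T(\mathbf Q)+2/n$. Substituting (12) into (11), we find $C_2\ge1$ such that
$$\rho(\mathbf Q)\le L(\mathbf Q)-L(\mathbf P)+\frac{C_2\tau}{\sqrt\delta}T(\mathbf Q)+10\delta+Cr\ell\tau^2 .$$
Given $c\in[1/n,1]$, choose the smallest $\delta$ in the grid with $C_2\tau/\sqrt\delta\le c/2$. Then $\delta\le16C_2^2\tau^2/c^2$. Apply (9) and add $cT(\mathbf Q)/2$ to both sides to obtain (3). □

## E. Proof of Theorem 4

*Proof.* Work on the events of Lemma 1 and Theorem 3. By Lemma 1(a), $\mathbf P\in\mathcal Q$. By Lemma 1(b), $\sigma_r(\bar{\mathbf P})\ge\sigma/8$. Also $c\le1$, because $\sigma\le1$ and $\beta\ge1/2$.

For $\mathbf Q\in\mathcal Q$, the bounds $\hat\mu_i\le w_i$ and $(\sqrt{Q_{ij}}+\sqrt{P_{ij}})^2\le8\beta w_j$ give
$$\|\bar{\mathbf Q}-\bar{\mathbf P}\|_F^2\le\sum_{i,j}\hat\mu_i\frac{(Q_{ij}-P_{ij})^2}{w_j}\le8\beta\,h^2(\mathbf Q).$$
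By Proposition 1, every $\mathbf W\in\partial\|\bar{\mathbf Q}\|_{(r)}$ therefore satisfies
$$\|\bar{\mathbf P}\|_*-\langle\mathbf W,\bar{\mathbf P}\rangle\le128\beta\,h^2(\mathbf Q)/\sigma .$$
Our choice of $c$ ensures $36\cdot128\,c\beta/\sigma\le1/2$. So (3) and (4) yield, for $k\ge1$,
$$h^2(\mathbf Q^{k+1})\le\tfrac12h^2(\mathbf Q^k)+C\tau^2(r\ell+c^{-2}).$$
Since $h^2(\mathbf Q^1)\le2$, we get $h^2(\mathbf Q^k)\le2^{2-k}+C\tau^2(r\ell+c^{-2})$.

At a critical point the same recursion holds with one matrix on both sides, so the term $2^{2-k}$ is absent. Lemma 1(c) converts both bounds to KL divergence. □

## F. Proof of Theorem 5

*Proof.* Let $\eta\le1/50$ be a small universal constant, fixed at the end. The constants $C$ and $c_3$ below do not depend on $\eta$. We take $p$ large in terms of $\eta$.

Call an entry rare if $a_iz_j=-1$, so that $P_{ij}=p/n$. Half of the rows contain $p/2$ rare entries each. Split the rare entries of each row into pairs, which gives $p^2/8$ pairs. Call a pair mixed if exactly one of its two counts $n_{ij}$ is zero.

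**Step 1: a typical event.** We claim that, outside an event of probability exponentially small in $p$:

* (E1) $|p\hat\mu_i-1|\le\eta$ for all $i$;
* (E2) at least $p^2/50$ pairs are mixed;
* (E3) $\big|\frac1n\sum_tx_{X_{t-1}}(z_{X_t}-b_{X_{t-1}})\big|\le\eta/\sqrt p$, where $x_i=\operatorname{sign}(a_i)\mathbf 1\{|a_i|=\frac12\}$.

Property (E1) follows from (7). Property (E3) follows from Azuma's inequality, since $\mathbf Pz=b$ and $n\ge3p^2$.

For (E2), use the variables $Y_{ik}$ from Section D. First count only the draws with $k\le m=\lfloor n/p\rfloor$. A pair is then mixed with probability $2\{(1-p/n)^m-(1-2p/n)^m\}\ge0.4$. The rows are independent, so by Hoeffding's inequality at least $p^2/25$ pairs are mixed, with the required probability.

Under (E1), replacing $m$ by $n_i$ involves only draws with $|k-m|\le\eta n/p+1$. The expected number of these draws that hit rare entries is $\eta p^2/2+O(p)$. By Chernoff's bound, at most $\eta p^2$ of them do, again with the required probability. Each affects one pair, and (E2) follows.

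**Step 2: optimality conditions.** After rescaling $\lambda$, either penalty has the form $\lambda\|\mathbf D_1\mathbf Q\mathbf D_2\|_*$ with diagonal $\mathbf D_1,\mathbf D_2$. By (E1), we may assume $\|\mathbf D_1-\mathbf I\|,\|\mathbf D_2-\mathbf I\|\le C\eta$.

Let $\mathbf Q$ be a minimizer. There are multipliers $y_i$ and a subgradient $\mathbf Z$ of the nuclear norm at $\mathbf D_1\mathbf Q\mathbf D_2$ such that, with $\mathbf S=\mathbf D_1\mathbf Z\mathbf D_2$,
$$\frac{n_{ij}}{nQ_{ij}}=y_i+\lambda S_{ij}\qquad\text{whenever }Q_{ij}>0.\tag{13}$$
Here $\|\mathbf Z\|\le1$ and $\|\mathbf S-\mathbf Z\|\le C\eta$, so $\|\mathbf S\|\le2$ for small $\eta$.

Put $E_{ij}=\sqrt{Q_{ij}}-\sqrt{P_{ij}}$. Suppose, for a contradiction, that
$$\|\mathbf E\|_F^2\le\eta^2\min\{1,\,p^3/n\}.\tag{14}$$

**Step 3: the rare entries force $\lambda$ to be large.** By (14), at most $4\eta^2p^2\le p^2/100$ rare entries have $|E_{ij}|>\frac12\sqrt{p/n}$. So at least $p^2/100$ mixed pairs have $0<Q_{ij}\le9p/(4n)$ at both of their entries. For each such pair $\{(i,j),(i,j')\}$, subtracting the two equations (13) gives
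$$\lambda|S_{ij}-S_{ij'}|\ge\frac4{9p}.$$
Square this and sum over the pairs. Since $\|\mathbf S\|_F^2\le4p$, we obtain
$$\lambda\ge c_3/\sqrt p.\tag{15}$$

**Step 4: the frequent entries force $\lambda$ to be small.** Define
$$\Delta_{ij}=x_iQ_{ij}\big(z_j-(\mathbf Qz)_i\big).$$
This matrix has zero row sums and vanishes wherever $\mathbf Q$ does. Multiply (13) by $\Delta_{ij}$ and sum:
$$\lambda\langle\mathbf S,\boldsymbol\Delta\rangle=\frac1n\sum_tx_{X_{t-1}}(z_{X_t}-b_{X_{t-1}})+\sum_i\hat\mu_ix_i\big((\mathbf P-\mathbf Q)z\big)_i .$$
By the Cauchy-Schwarz inequality and (14), $\sum_{i,j}|Q_{ij}-P_{ij}|\le2\eta\sqrt p$. With (E1) and (E3), this gives
$$\lambda\langle\mathbf S,\boldsymbol\Delta\rangle\le5\eta/\sqrt p.\tag{16}$$

It remains to bound $\langle\mathbf S,\boldsymbol\Delta\rangle$ from below. We have $Q_{ij}-P_{ij}=2\sqrt{P_{ij}}E_{ij}+E_{ij}^2$ and $P_{ij}\le2/p$. Hence, for any matrix $\boldsymbol\Gamma$ with entries in $[-1,1]$, the entrywise product satisfies
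$$\|\boldsymbol\Gamma\circ(\mathbf Q-\mathbf P)\|_*\le\sqrt p\cdot2\sqrt{2/p}\,\|\mathbf E\|_F+\|\mathbf E\|_F^2\le4\eta.\tag{17}$$
Let $\Delta^*_{ij}=x_iP_{ij}(z_j-b_i)=x_i(1-b_i^2)z_j/p$. Then
$$\Delta_{ij}-\Delta^*_{ij}=x_i(Q_{ij}-P_{ij})\big(z_j-(\mathbf Qz)_i\big)+x_iP_{ij}\big((\mathbf P-\mathbf Q)z\big)_i .$$
By (17), the first term has nuclear norm at most $8\eta$. The nuclear norm of the second is at most the sum of the Euclidean norms of its rows, which is at most $2\eta\sqrt p\cdot\sqrt{2/p}\le3\eta$. Since $\|\boldsymbol\Delta^*\|_*\le1$,
$$\langle\mathbf S,\boldsymbol\Delta\rangle\ge\langle\mathbf Z,\boldsymbol\Delta^*\rangle-C\eta .$$

Next, $\langle\mathbf S,\mathbf Q\rangle=\|\mathbf D_1\mathbf Q\mathbf D_2\|_*$. Also $\|\mathbf Q-\mathbf P\|_*\le4\eta$ by (17), and $\|\mathbf P\|_*\le2$. Therefore $\langle\mathbf Z,\mathbf P\rangle\ge\|\mathbf P\|_*-C\eta$.

The second singular pair of $\mathbf P$ is $(a/\|a\|_2,\ z/\sqrt p)$, with singular value at least $1/2$. Since $\|\mathbf Z\|\le1$, it follows that
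$$\frac{a^\top\mathbf Zz}{\|a\|_2\sqrt p}\ge1-C\eta,\qquad\text{and so}\qquad\Big\|\frac{\mathbf Zz}{\sqrt p}-\frac a{\|a\|_2}\Big\|_2\le C\sqrt\eta .$$
On the support of $x$, the factor $1-b_i^2$ is a constant in $[3/4,1]$. Also $x^\top a=p/4$ and $\|a\|_2^2=5p/8$. Consequently, for small $\eta$,
$$\langle\mathbf S,\boldsymbol\Delta\rangle\ge\frac34\cdot\frac{1/4}{\sqrt{5/8}}-C\sqrt\eta\ge\frac15 .$$
By (16), $\lambda\le25\eta/\sqrt p$. This contradicts (15) once $\eta<c_3/25$.

**Step 5: conclusion.** Thus (14) fails for every $\lambda$ and every minimizer. Since $\mu$ is uniform and the KL divergence dominates $H^2$,
$$D_{KL}(\mathbf P,\mathbf Q)\ge\frac{\|\mathbf E\|_F^2}{p}>\eta^2\min\Big\{\frac1p,\frac{p^2}n\Big\}.$$
Smoothing changes $\|\mathbf E\|_F/\sqrt p$ by at most $\sqrt{2/n}$. For large $p$, this is less than half of $\eta\min\{1/p,p^2/n\}^{1/2}$. So the bound holds for the smoothed estimator with $\eta^2/4$ in place of $\eta^2$. □
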